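# Reinforcement Learning over Noisy Channels: The Minimax Regret for Every Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning when a memoryless client runs each episode and reports on it through a single use of a noisy channel. The learner sees no states, actions or rewards. Consider $S$ states per step, $A\ge2$ actions, $H\le S^2/9$ steps and $T$ episodes. For every channel and every input cost constraint, we show that the minimax regret is

$$\min\Big\{HT,\ H^2\sqrt{SAT/\mathsf C}\Big\}$$

up to logarithmic factors that do not depend on the channel. Here $\mathsf C$ is an explicit single-letter quantity, which can be polynomially smaller than the Shannon capacity. For the Gaussian channel it is $\min\{\ln(1+\mathtt{SNR}),(\mathtt{SNR}/S^2)^{1/3},H\}$, up to logarithms. The upper bound is attained by a new model-free algorithm, $\mathtt{DCQ}$. Over a noiseless channel, $\mathtt{DCQ}$ has the optimal regret $\tilde O(\sqrt{H^3SAT})$ for every $T$, with no burn-in term.

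## 1 Introduction

In distributed sequential decision-making, a remote client acts and observes, while a central learner decides what to try next. The uplink between them is often the bottleneck. For multi-armed bandits, Hanna, Yang and Fragouli [2] showed that a few bits per round suffice for the centralized regret. Mayekar, Scarlett and Tan [1] replaced the bit pipe by an additive white Gaussian noise (AWGN) channel and asked how the regret depends on the signal-to-noise ratio. With $A$ arms, the leading term of their answer is $\sqrt{AT/(\mathtt{SNR}\wedge1)}$. Learning is thus slowed by the reciprocal of the Shannon capacity, truncated at one bit.

In a bandit, the learner knows which arm produced the feedback, so only a scalar must cross the channel. Once the client moves through states that the learner cannot see, the channel must also convey where each observation was made. This raises two questions.

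**Q1:** *How does the minimax regret of reinforcement learning (RL) depend on* $\mathtt{SNR}$*?*

**Q2:** *For an arbitrary channel, which quantity determines the regret? Is it the capacity?*

We answer both up to logarithmic factors.

### 1.1 Our Contributions

We define a quantity $\mathsf C$ in (2), and prove a lower bound (Theorem 3.1) and an upper bound (Theorem 4.4) that give

$$R_T^*\approx\min\Big\{HT,\ H^2\sqrt{SAT/\mathsf C}\Big\}.\tag{1}$$

The bounds match in $S$, $A$, $H$, $T$ and the channel simultaneously. Only the lower bound needs $S\ge3\sqrt H$. For the AWGN channel with the power constraint of [1], the second term of (1) has three regimes.

| Range | Second term of (1) |
|---|---|
| $\mathtt{SNR}\le1/S$ | $H^2\sqrt{SAT/\mathtt{SNR}}$ |
| $1/S\le\mathtt{SNR}\le S^2$ | $H^2S^{5/6}\sqrt{AT}\,/\,\mathtt{SNR}^{1/6}$ |
| $\mathtt{SNR}\ge S^2$ | $H^2\sqrt{SAT/(\ln(1+\mathtt{SNR})\wedge H)}$ |

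Capacity does not determine the regret. At $\mathtt{SNR}=1/S$, replacing the average power constraint by a peak constraint changes the capacity by at most a constant factor, but multiplies this term by $\sqrt S$.

**Comparison with earlier work.** For $S=H=1$, (1) recovers the leading term of [1] for bounded rewards.

Without a channel, the rate $\sqrt{H^3SAT}$ goes back to [3]. It was obtained for all $T$ in [4] by a model-based algorithm. The model-free algorithms of [5, 6] attain it once $T$ exceeds a burn-in threshold. With a generative model, a model-free algorithm without burn-in is given in [7]. We know of no earlier such algorithm for online regret.

Local differential privacy (LDP) is also a channel constraint. Private RL was studied in [8, 9, 10], and for $\varepsilon\le1$ the bound in [9] is $\tilde O(H^3S^2A\sqrt T/\varepsilon)$. A lower bound of order $H^2S\sqrt T/\varepsilon$ is proved in [11] for time-homogeneous problems with a randomizer fixed in advance. Our model differs in that the dynamics depend on the step and, as in [1], the encoder may adapt. In this model, (1) gives $H^2S\sqrt{AT}/\varepsilon$ for $\varepsilon\le1$, and also covers every larger $\varepsilon$.

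**Origins of the techniques.** Our converse interpolates between the variance and subgaussian bounds on Fisher information in [12, 13]. It sums over coordinates as in [14]. Our channel code is analyzed by Jensen's inequality, in the spirit of [15], and our quantizer uses the random signs of count sketches [16]. The algorithm builds on delayed Q-learning [17], reference functions [5], recursive variance reduction [18] and binary counters [19]. The main new step is to cap the dyadic increments of the value function, and to show that what the caps discard costs at most half of the regret bound itself (Lemmas A.2 and A.3).

## 2 Setup and Preliminaries

We write $C$ for universal constants, and $\lesssim,\asymp$ for relations up to such constants. The symbols $\tilde O,\tilde\Omega,\approx$ also hide universal powers of

$$\iota:=10\lceil\log_2(2SAHT)\rceil.$$

**Environment.** An unknown Markov decision process (MDP) has $H$ disjoint layers of $S$ states each, and $A$ actions. The state $s_1$ is drawn from an unknown distribution. At step $h$, the pair $(s_h,a_h)$ determines the joint law of a reward $r_h\in[0,1]$ and the next state $s_{h+1}$.

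**Link.** A *link* consists of a family of channels, a cost function on inputs, and a budget $P$. The family is usually a single channel. Alphabets are standard Borel, and each channel has densities $W(y\mid X)$. The AWGN link has $Y=X+\mathcal N(0,\sigma^2)$, cost $X^2$, and $\mathtt{SNR}=P/\sigma^2$.

**The distributed RL problem.** In episode $t=0,\dots,T-1$:

1. The learner chooses a policy $\pi_t$, a channel from the family, and side information. It sends these to the client without noise.
2. The client runs $\pi_t$ for one episode. It computes an input $X_t$ from the trajectory, the side information and private randomness.
3. The learner observes only the channel output $Y_t$.

As in [1], the client remembers nothing between episodes, and $\mathbb E\,\mathrm{cost}(X_t)\le P$ must hold for every $t$ and every MDP. Policies may be randomized and may depend on the history within the episode.

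**Regret.** The regret is the expected sum, over episodes, of the optimal expected return minus that of $\pi_t$. The minimax regret $R_T^*$ is the infimum over schemes of the supremum over MDPs.

**The quantity $\mathsf C$.** Call $(U,X,Y)$ *admissible* if $Y$ is the output for input $X$ of a channel selected by $U$, and $\mathbb E\,\mathrm{cost}(X)\le P$. Let $\mathbb E_0$ refer to the law under which $X$ and $Y$ are independent given $U$, with the same conditional marginals. Let $L=W(Y\mid X)/p(Y\mid U)$ be the likelihood ratio of the true law to this one. Define

$$J_M:=\sup_{\text{admissible}}\mathbb E_0\frac{(L-1)^2}{L+M},\qquad \mathsf C:=\max_{1\le j\le H}\ j\,J_{(4S)^j}.\tag{2}$$

Since $(L-1)^2/(L+M)\le L+1$, we have $J_M\le2$ and $\mathsf C\le2H$.

**Proposition 2.1.**

(a) *For the AWGN link,* $\mathsf C\approx\min\{\ln(1+\mathtt{SNR}),(\mathtt{SNR}/S^2)^{1/3},H\}$.

(b) *We have $\mathsf C\approx\min\{\ln(1+\chi),\chi/S,H\}$ for the following links:*

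- *AWGN with the peak constraint $X^2\le P$, where $\chi=\mathtt{SNR}\wedge\sqrt{\mathtt{SNR}}$;*
- *$b\ge1$ noiseless bits, where $\chi=2^b-1$;*
- *the family of $\varepsilon$-LDP channels, where $\chi=(e^\varepsilon-1)(1-e^{-\varepsilon})$.*

The proof is in Appendix C.

## 3 Information-Theoretic Lower Bound

**Theorem 3.1.** *Let $A\ge2$, and let $S\ge3\sqrt H$ or $H=1$. For every link and every $T\ge1$,*

$$R_T^*\ge\tilde\Omega\Big(\min\big\{HT,\ H^2\sqrt{SAT/\mathsf C}\big\}\Big).$$

The hard instances are random walks in which a hidden action at each state adds a small drift. The channel enters through the following lemma, applied to the score vector of a trajectory. Both proofs are in Appendix B.

**Lemma 3.2.** *Let $(U,X,Y)$ be admissible, and let $z$ be a random vector independent of $Y$ given $(U,X)$. Suppose that, given $U$, the vector $z$ has mean zero and satisfies, for every $v$,*

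$$\mathbb E\langle z,v\rangle^2\le\frac{27}S\|v\|^2,\qquad \mathbb Ee^{\langle z,v\rangle}\le e^{\|v\|^2/2},\qquad \|z\|^2\le H.$$

*Then* $\mathbb E\|\mathbb E[z\mid U,Y]\|^2\le\mathsf I:=C\ln^2(2H)\ln(4S)\,\mathsf C$.

## 4 RL Algorithms over a Noisy Channel

We assume $\mathsf C>0$, since otherwise the upper bound in (1) is trivial.

### 4.1 Our Encoding Algorithm

We first show that, for unbiased estimation, every link is as good as an $M$-ary erasure channel that delivers with probability $J_M/4$.

**Lemma 4.1.** *Let $z_1,\dots,z_M$ be vectors of norm at most $R$ that can be grouped into pairs $\{z,-z\}$. There is a scheme that meets the cost constraint and, when the client holds $i$, gives the learner a vector $\hat z$ with*

$$\mathbb E\hat z=z_i,\qquad \mathbb E\|\hat z\|^2\le\frac{4R^2}{J_M},\qquad \|\hat z\|_\infty\le\frac4{J_M}\max_l\|z_l\|_\infty.$$

*Proof.* Take an admissible law that attains at least $J_M/2$ in (2). The learner draws $U$ and codewords $X_1,\dots,X_M$, i.i.d. given $U$, and sends them to the client. The client transmits $X_i$, which meets the cost constraint. The learner computes

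$$L_l=L(U,X_l,Y),\qquad w_l=\frac{L_l}{\sum_nL_n},\qquad m=\sum_lw_lz_l.$$

If $Y$ is independent of the codebook given $U$, the $L_l$ are i.i.d. with mean one given $(U,Y)$. Sending $i$ multiplies that law by $L_i$. By symmetry and $\sum_lz_l=0$, we get $\mathbb E[m\mid i]=\rho z_i$, where

$$\rho=\mathbb E_0\frac{L_1(L_1-L_2)}{\sum_nL_n}=\frac12\mathbb E_0\frac{(L_1-L_2)^2}{\sum_nL_n}\ge\frac12\mathbb E_0\frac{(L_1-1)^2}{L_1+M-1}\ge\frac{J_M}4.$$

The first inequality is Jensen's, for the convex function $(a,b)\mapsto a^2/b$.

For the second moment, append one coordinate, with opposite signs within each pair, to make all norms equal to $R$. This can only increase $\|m\|$. The quantity $\mathbb E[w_lw_n\mid i]$ depends only on which of $i,l,n$ coincide. For each such pattern, the sum of the $\langle z_l,z_n\rangle$ does not depend on $i$, because the norms are equal and the vectors sum to zero. Hence $\mathbb E[\|m\|^2\mid i]$ does not depend on $i$.

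For uniform $i$, the vector $m$ is the posterior mean of $z_i$, so $\mathbb E\|m\|^2=\mathbb E\langle m,z_i\rangle=\rho R^2$. Take $\hat z=m/\rho$. ∎

A *path vector* is an array $\phi\in\mathbb R^{H\times S}$ whose row $h$ vanishes except for one entry $\phi_h$, in column $s_h$.

**Lemma 4.2.** *Fix $a,v>0$ with $a^2\le v$. There is a scheme that meets the cost constraint and conveys any path vector with $\|\phi\|_\infty\le a$ and $\|\phi\|^2\le v$ so that*

$$\mathbb E\hat\phi=\phi,\qquad \mathbb E\|\hat\phi\|^2\le\kappa_0v,\qquad \|\hat\phi\|_\infty\le\kappa_0a,$$

*where $\kappa_0=128(n+1)^2H/\mathsf C$ and $n=\lceil\log_2H\rceil$.*

*Proof.* Let $j$ attain the maximum in (2). The *class* of row $h$ is the largest $i\le n$ with $|\phi_h|\le2^{-i}a$. The learner draws $i$ uniformly from $\{0,\dots,n\}$ and sets

$$\alpha=2^{-i}a,\qquad k=H\wedge\lfloor4v/\alpha^2\rfloor,\qquad q=k\vee j.$$

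At most $k$ rows have class $i$. (For $i=n$ this holds because $k=H$.) The learner randomly partitions the rows into $q$ groups whose sizes differ by at most one. It marks $j$ groups at random and draws independent signs $\epsilon_1,\dots,\epsilon_H$. All of this is side information.

In each marked group, the client picks a uniformly random row of class $i$, if there is one. On average, a row of class $i$ shares its group with at most $(k-1)/q\le1$ others of that class. By Jensen's inequality, it is picked with probability $p_h\ge j/(2q)$ given $i$. The client can compute $p_h$, and it keeps a picked row with probability $j|\phi_h|/(2q\alpha p_h)$. With $B(h)$ the group of row $h$, set

$$z=(n+1)\frac{2q\alpha}j\sum_{h\text{ kept}}\operatorname{sgn}(\phi_h)\,\epsilon_h\sum_{h'\in B(h)}\epsilon_{h'}\mathbf e_{h',s_h}.$$

Averaging over the signs removes the terms with $h'\ne h$, so $\mathbb Ez=\phi$.

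Given the side information, $z$ is specified by a blank or a signed column for each marked group, with at most $k\wedge j$ non-blanks. These vectors form a symmetric set of size at most $(2S+1)^j$, which we pad with zeros to size $(4S)^j$. Groups have at most $2H/q$ rows, and $(k\wedge j)q=kj$. So every vector in the set satisfies

$$\|z\|^2\le\frac{8(n+1)^2k\alpha^2H}j\le\frac{32(n+1)^2vH}j,\qquad \|z\|_\infty\le\frac{2(n+1)aH}j.$$

Apply Lemma 4.1, with $J_{(4S)^j}=\mathsf C/j$. ∎

### 4.2 Warm-up: Tracking a Fixed Function

We work with the losses $\ell_h=(1-r_h)/H$. For a pair $x=(s,a)$, let $\mathsf P_xF$ be the mean of a function $F$ of the loss and next state that follow $x$. Our policies will be deterministic and Markov. Let $d_t(x)$ be the probability that $\pi_t$ visits $x$.

A *tracker* has a cap $\theta\in(0,1]$, a target $F$ with values in $[0,\theta]$, and an initial table $c^0(x)\in[0,\theta]$. It raises a table $c$, starting from $c^0$, towards $\mathsf P_xF$. Write

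$$u(x)=c(x)-c^0(x)+\theta/H.$$

**At the client.** With $x_h=(s_h,a_h)$, let $\delta_h=F(\ell_h,s_{h+1})-c(x_h)$ and $u_h=u(x_h)$. Step $h$ is *retained* if

$$\sum_{i<h}(\delta_i^2+u_i^2)\le29\iota\theta.$$

The retained $\delta_h$ form one path vector, and the retained $u_h$ form another. Both satisfy the assumptions of Lemma 4.2 with $a=2\theta$ and $v=34\iota\theta$.

**At the learner.** We will use at most $T\iota$ trackers, with deterministic lifetimes, and at most $\iota^2/2$ at once. In each episode the learner requests at most one of their vectors, each with probability $\iota^{-2}$. If none is requested, the zero vector is sent. The learner multiplies the decoded vector by $\iota^2$, sets all the others to zero, and assigns entry $s$ to the pair $(s,\pi_t(s))$.

This gives estimates $\hat\delta_t(x)$ and $\hat u_t(x)$ for every tracker. Put $\kappa=34\iota^3\kappa_0$. Let $d_t'(x)\le d_t(x)$ be the probability of a retained visit to $x$. Retention depends only on earlier steps, so, given the past,

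$$\begin{gathered}
\mathbb E\hat\delta_t(x)=d_t'(x)(\mathsf P_xF-c(x)),\qquad \mathbb E\hat u_t(x)=d_t'(x)u(x),\\
|\hat\delta_t(x)|,\,|\hat u_t(x)|\le\kappa\theta,\qquad \mathbb E\sum_x\big(\hat\delta_t(x)^2+\hat u_t(x)^2\big)\le2\kappa\theta.
\end{gathered}\tag{3}$$

For each $x$, let $\Sigma_\delta$, $\Sigma_u$ and $\Sigma_2$ be the sums of $\hat\delta_t(x)$, $\hat u_t(x)$ and $\hat\delta_t(x)^2+\hat u_t(x)^2$ since the last update at $x$. Let $w=3\sqrt{\iota\Sigma_2}+4\iota\kappa\theta$. When $\Sigma_\delta\ge2w$, the learner updates

$$c(x)\leftarrow\theta\wedge\Big(c(x)+u(x)\frac{\Sigma_\delta-w}{|\Sigma_u|+w}\Big)\tag{4}$$

and resets the sums.

**Lemma 4.3.** *On an event $\mathcal E$ of probability at least $1-1/T$, every tracker and pair satisfy $c(x)\le c^0(x)\vee\mathsf P_xF$ at all times, and*

$$\sum_td_t'(x)\big(\mathsf P_xF-c_t(x)\big)_+\lesssim\iota\sqrt{\theta Z(x)}+\iota^2\kappa\theta.$$

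*Here $c_t$ is the table during episode $t$, and $Z(x)=\theta^{-1}\sum_t(\hat\delta_t(x)^2+\hat u_t(x)^2)$.*

*Proof.* Let $\xi_t$ be adapted with $|\xi_t|\le B$, and let $|\lambda|\le1/(2B)$. Since $e^{y-y^2}\le1+y$ for $|y|\le\frac12$, the process

$$\exp\sum_t\big(\lambda(\xi_t-\mathbb E[\xi_t\mid\text{past}])-\lambda^2\xi_t^2\big)$$

is a supermartingale. Apply Markov's inequality at level $e^\iota$ for $\lambda=\pm2^{-i}/(2B)$, $0\le i\le\log_2T$, and choose the best $\lambda$. On a fixed interval, the centered sum is then at most $3\sqrt{\iota\sum\xi_t^2}+4\iota B$ in absolute value, except with probability $2\iota e^{-\iota}$. A union bound over trackers, pairs, intervals and both estimates defines $\mathcal E$.

Fix a tracker and $x$, and call the time between updates a *stage*. Within a stage, put $\rho=\mathsf P_xF-c(x)$ and $D=\sum d_t'(x)$. On $\mathcal E$,

$$|\Sigma_\delta-D\rho|\le w,\qquad |\Sigma_u-Du|\le w.$$

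At an update, it follows that

$$D\rho\ge w,\qquad D\rho/3\le\Sigma_\delta-w\le D\rho,\qquad Du\le|\Sigma_u|+w\le D(u+2\rho).$$

So the increment in (4) lies between $(u\wedge\rho)/9$ and $\rho$. This proves the first claim.

Each update multiplies $u\in[\theta/H,2\theta]$ by at least $10/9$, or multiplies $\rho$ by at most $8/9$. Thus only $O(\iota)$ stages have $\rho>\theta/T$. The other stages contribute at most $\theta$ in total. In any stage, $D\rho\le3w$ before the last episode, and that episode adds at most $\theta$. Summing over the $O(\iota)$ stages with Cauchy–Schwarz gives the second claim. ∎

### 4.3 The $\mathtt{DCQ}$ Algorithm

*Dyadic capped Q-learning* maintains increasing lower bounds $V_t$ on the optimal loss-to-go, with $V_0=0$. All value functions vanish after step $H$. Since $V_t$ moves, we split it into increments that stay fixed.

For $k\ge1$, let $\lambda_k$ be the largest power of two dividing $k$. *Block $k$* has the increment

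$$\Delta_k=V_k-V_{k-\lambda_k}$$

and is *active* in the episodes $k\le t<k+\lambda_k$. By the binary expansion of $t$, the increments of the active blocks sum to $V_t$. We add a block $0$, always active, with $\Delta_0=\ell$. Each block holds a *credit* $q_k(x)$, which estimates $\mathsf P_x\Delta_k$ from below.

> **Algorithm $\mathtt{DCQ}$.** The caps are $\theta=2^{-i}$ for $0\le i\le\lceil\log_2T\rceil$. Block $0$ has one tracker, with target $\ell$, cap $1$ and initial table $0$. Its credit is that tracker's table. For $t=0,\dots,T-1$:
>
> 1. Let $Q_t$ be the sum of the credits of the blocks currently held. Let $V_t(s)=\min_aQ_t(s,a)$, and let $\pi_t(s)$ be a minimizer.
> 2. If $t\ge1$, delete the blocks $k\ge1$ with $k+\lambda_k=t$, and let $q_t^0$ be the sum of their credits. Open block $t$ with one tracker for each cap $\theta$, with target $\Delta_t\wedge\theta$ and initial table $q_t^0\wedge\theta$. The credit of block $t$ is the pointwise maximum of $q_t^0$ and the tables of its trackers.
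> 3. Have the client run $\pi_t$, request a vector, and update all trackers as in Section 4.2.

Step 2 leaves the total credit unchanged, and credits never decrease. Hence $V_t$ increases with $t$, and $\Delta_k\ge0$.

**Theorem 4.4.** *For every link, every MDP and every $T\ge1$, $\mathtt{DCQ}$ meets the cost constraint in every episode and has regret*

$$\tilde O\Big(\min\big\{HT,\ H^2\sqrt{SAT/\mathsf C}\big\}\Big).$$

The proof is in Appendix A. A tracker with cap $\theta$ has noise proportional to $\sqrt\theta$, but it ignores the part of $\Delta_k$ above $\theta$. We show that, for each pair, one can choose caps with polylogarithmic sum over all blocks while ignoring very little. The choice is made in hindsight, which is why the algorithm runs every cap.

**Remark.** If the learner sees the trajectories, we may take $\hat\phi=\phi$ and $\kappa_0=1$. The same proof then gives regret $\tilde O(\sqrt{H^3SAT})$ for all $T$, while storing $O(SAH\log^2(2T))$ numbers.

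## 5 Concluding Remarks

Up to logarithms, a link slows tabular RL by the factor $H/\mathsf C$. In particular, separate source and channel coding loses only logarithmic factors, even though each client uses the channel once.

We have not optimized the logarithmic factors, and the random code of Lemma 4.1 can be exponentially large in $j$. We prove no matching lower bound when $H>1$ and $S<3\sqrt H$. The noisy downlink proposed in [1], and function approximation, are natural next steps.

## Appendix A: Proof of Theorem 4.4 (Regret Bound of $\mathtt{DCQ}$)

We work on the event $\mathcal E$ until the last step. Write $q_{k,t}$ for the credit of block $k$ during episode $t$.

**Optimism.** We claim that $q_{k,t}(x)\le\mathsf P_x\Delta_k$. For block $0$ this is Lemma 4.3. The increments of the blocks deleted at time $k\ge1$ sum to $V_{k-1}-V_{k-\lambda_k}\le\Delta_k$. By induction, $q_k^0(x)\le\mathsf P_x\Delta_k$, and Lemma 4.3 preserves this inequality.

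For $x=(s,a)$, define

$$e_t(x):=\mathsf P_x(\ell+V_t)-Q_t(x)=\sum_{k\text{ active}}\big(\mathsf P_x\Delta_k-q_{k,t}(x)\big),\tag{5}$$

$$b_t(x):=\mathsf P_x(\ell+V_t)-V_t(s).$$

Every term in (5) is nonnegative, and $b_t\ge e_t$, with equality when $a=\pi_t(s)$. Let $V^\pi\le1$ be the loss-to-go of a policy $\pi$. Telescoping gives

$$\mathbb E^\pi\Big[\sum_{i\ge h}b_t(x_i)\,\Big|\,s_h=s\Big]=V^\pi(s)-V_t(s)\le1.\tag{6}$$

The left side is nonnegative, so $V_t\le V^\pi$ for every $\pi$. The regret of episode $t$ is therefore at most $Hg_t$, where

$$g_t:=\mathbb E_{s_1}\big[V^{\pi_t}(s_1)-V_t(s_1)\big]=\sum_xd_t(x)e_t(x).$$

It remains to bound $\Gamma:=\sum_tg_t$.

**Lemma A.1 (Almost all steps are retained).** *For every tracker and episode, $\sum_x(d_t(x)-d_t'(x))\le H2^{-\iota}$.*

*Proof.* In block $0$ we have $|\delta_h|\le1/H$ and $u_h\le2/H$, so every step is retained.

For block $k\ge1$ and cap $\theta$, write $\Delta=\Delta_k$, $F=\Delta\wedge\theta$, $b=b_k$ and $b'=b_{k-\lambda_k}$. Then

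$$\mathsf P_x\Delta-\Delta(s)=b(x)-b'(x).$$

By (5) at time $k$, we have $q_k^0(x)\ge\mathsf P_x\Delta-b(x)$. Hence

$$\theta\wedge(\mathsf P_x\Delta-b(x))\le c^0(x)\le c(x)\le\theta\wedge\mathsf P_x\Delta.$$

It follows that

$$(c(x)-c^0(x))^2\le\theta b(x),\qquad (c(x)-F(s))^2\le\theta(b(x)+b'(x)).\tag{7}$$

Let $\psi(y)=\int_0^y2(v\wedge\theta)\,dv$. This function is convex with a $2$-Lipschitz derivative, so

$$\psi(y')-\psi(y)-\psi'(y)(y'-y)\ge\tfrac14(\psi'(y')-\psi'(y))^2=(y'\wedge\theta-y\wedge\theta)^2.$$

Since $0\le\psi'\le2\theta$, this gives

$$\mathsf P_x(F-F(s))^2\le\mathsf P_x\psi(\Delta)-\psi(\Delta(s))+2\theta b'(x).$$

Sum along a trajectory from any state. The $\psi$ terms telescope to a nonpositive number, so (6) yields $\mathbb E\sum_h(F(s_{h+1})-F(s_h))^2\le2\theta$. With (7) and (6), we obtain $\mathbb E\sum_h\delta_h^2\le8\theta$ and $\mathbb E\sum_hu_h^2\le4\theta$, again from any state.

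Each term $\delta_h^2+u_h^2$ is at most $5\theta$. When the running sum first exceeds $29i\theta$, it must still gain $24\theta$ to exceed $29(i+1)\theta$. By Markov's inequality, this has conditional probability at most $\frac12$. So some step is dropped with probability at most $2^{-\iota}$. ∎

For $t\le t'$ and $\Delta=V_{t'}-V_t$, define the *excess*

$$\zeta_x(t,t'):=\mathsf P_x\big(\Delta-2\mathsf P_x\Delta-1/T\big)_+.$$

**Lemma A.2 (The current gap bounds future excess).** *For $t\le t'$, we have $\sum_xd_t(x)\zeta_x(t,t')\le\iota g_t$.*

*Proof.* Let $\psi(y)=(y+1/T)\ln(1+Ty)-y$. Then $\psi(0)=0$, and $0\le\psi'\le\iota$ on $[0,1]$. Put $f=\Delta+1/T$ and $m=\mathsf P_xf$. We have

$$\mathsf P_x\psi(\Delta)-\psi(\mathsf P_x\Delta)=\mathsf P_x\big[f\ln(f/m)-f+m\big]\ge\mathsf P_x(f-2m)_+=\zeta_x(t,t').$$

Indeed, the bracket is nonnegative and lies above its tangent $f-(e-1)m$ at $f=em$.

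Next, $\Delta(s)-\mathsf P_x\Delta=b_t(x)-b_{t'}(x)\le b_t(x)$. Therefore

$$\zeta_x(t,t')\le\mathsf P_x\psi(\Delta)-\psi(\Delta(s))+\iota b_t(x).$$

Sum against $d_t$. The $\psi$ terms telescope to $-\mathbb E\psi(\Delta(s_1))\le0$, and $\sum_xd_t(x)b_t(x)=g_t$. ∎

Let $D_k(x)$ be the sum of $d_t(x)$ over the episodes in which block $k$ is active.

**Lemma A.3 (Choice of caps).** *There are caps $\theta_k(x)$, $1\le k<T$, such that $\sum_k\theta_k(x)\lesssim\iota^6$ for each $x$, and*

$$\sum_x\sum_{k\ge1}D_k(x)\,\mathsf P_x\big(\Delta_k-\theta_k(x)\big)_+\le\Gamma/2+\iota SAH.\tag{8}$$

*Proof.* Define

$$\bar\zeta_x(t)=\sum_{p=0}^{\lceil\log_2T\rceil}\zeta_x\big(t,(t+2^p)\wedge(T-1)\big).$$

By Lemma A.2,

$$\sum_{t,x}d_t(x)\bar\zeta_x(t)\le\iota^2\Gamma.\tag{9}$$

Fix $x$ and a length $\lambda$, and consider the blocks $k=\lambda,3\lambda,5\lambda,\dots$. Their active periods are disjoint, and their increments sum to at most $1$. Give the smallest cap to the blocks with $D_k\le1$. These contribute at most $1$ to the sum of the caps, and at most $1$ to (8).

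Split the other blocks into at most $\iota$ classes according to $D/2<D_k\le D$, with $D$ a power of two. Split each class, in time order, into groups $\mathcal G_1,\mathcal G_2,\dots$ of $m=4\iota^3$ blocks. The last group may be shorter. Blocks in $\mathcal G_1$ get cap $1$ and contribute nothing to (8).

For $i\ge2$, let $\mathcal T_i$ be the set of episodes in which some block of $\mathcal G_{i-1}$ is active. Then $\sum_{t\in\mathcal T_i}d_t(x)\ge mD/2$. Let $t_i$ minimize $\bar\zeta_x$ over $\mathcal T_i$. Let $p\ge0$ be least with $t_i+2^p\ge\max\mathcal G_i$, and put $t_i'=(t_i+2^p)\wedge(T-1)$. Give every block in $\mathcal G_i$ the smallest cap $\theta$ satisfying

$$\theta\ge1\wedge\big(2\mathsf P_x(V_{t_i'}-V_{t_i})+1/T\big).$$

*The ignored part.* The intervals $[k-\lambda,k]$ for $k\in\mathcal G_i$ are disjoint and lie in $[t_i,t_i']$. Hence

$$\sum_{k\in\mathcal G_i}(\Delta_k-\theta)_+\le(V_{t_i'}-V_{t_i}-\theta)_+.$$

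So the contribution of $\mathcal G_i$ to (8) is at most

$$D\,\zeta_x(t_i,t_i')\le D\,\bar\zeta_x(t_i)\le\frac2m\sum_{t\in\mathcal T_i}d_t(x)\bar\zeta_x(t).$$

The sets $\mathcal T_i$ are disjoint across groups and classes. Sum over them, over $x$, and over the at most $\iota$ lengths. By (9), the total is at most $2\iota^3\Gamma/m=\Gamma/2$. This proves (8).

*The sum of the caps.* Within a class, suppose that $i'\ge i+2$ and that an integer $\tau$ lies in both $[t_i,t_i')$ and $[t_{i'},t_{i'}')$. Since $t_{i'}>\max\mathcal G_i$, minimality of $p$ gives

$$\tau-t_i<t_i'-t_i\le2(t_{i'}-t_i).$$

Thus $0\le\tau-t_{i'}<(\tau-t_i)/2$. Each $\tau$ therefore lies in $O(\iota)$ of these intervals. As $V_t$ increases from $0$ to at most $1$, we get

$$\sum_i\mathsf P_x(V_{t_i'}-V_{t_i})\lesssim\iota.$$

The caps of one class sum to $O(m\iota)$. Summing over classes and lengths gives $O(m\iota^3)=O(\iota^6)$. ∎

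**Completing the proof.** Set $\theta_0(x)=1$. If $c_t$ is the table of the tracker of block $k$ with cap $\theta$, then

$$\mathsf P_x\Delta_k-q_{k,t}(x)\le\mathsf P_x(\Delta_k-\theta)_++\big(\mathsf P_x(\Delta_k\wedge\theta)-c_t(x)\big)_+.$$

Use this in (5) with $\theta=\theta_k(x)$, multiply by $d_t(x)$, and sum.

The first terms are bounded by Lemma A.3. In the second terms, replacing $d_t$ by $d_t'$ costs at most $T\iota^2H2^{-\iota}\le1$, by Lemma A.1. Lemma 4.3 then applies. It holds for all trackers at once, so the caps may be chosen in hindsight.

Let $\Theta=\sum_{x,k}\theta_k(x)\lesssim\iota^6SAH$, and let $Z$ be the sum of $Z(x)$ over all trackers and pairs. Cauchy–Schwarz gives

$$\Gamma\le\Gamma/2+\iota SAH+1+C\iota\sqrt{\Theta Z}+C\iota^2\kappa\Theta.$$

By (3), $\mathbb EZ\le\iota^2\kappa T$. The complement of $\mathcal E$ adds at most $H$ to the regret. The regret is therefore

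$$\tilde O\big(H\sqrt{\kappa SAHT}+H\cdot\kappa SAH\big).$$

If $T\ge\kappa SAH$, the first term dominates. Otherwise, the trivial bound $HT$ is smaller than the first term. Substituting $\kappa=\tilde O(H/\mathsf C)$ proves the regret bound. The cost constraint holds by Lemma 4.2. ∎

## Appendix B: Proof of Theorem 3.1 (Lower Bound)

### Proof of Lemma 3.2

Fix $U$ and an output $y$, and average over $(z,X)$ with $L=L(U,X,y)$. Then $\mathbb EL=1$, and Bayes' rule gives

$$\mathbb E[z\mid U,Y=y]=\mathbb E[z(L-1)].$$

Let $r=\lfloor\log_2H\rfloor$. For $0\le i\le r$, put $M_i=(4S)^{2^i}$ and $f_i=\mathbb E[(L-1)^2/(L+M_i)]$. Write $L-1=\sum_{i=0}^{r+1}w_i$, where $w_i$ is the restriction of $L-1$ to:

- $\{L\le M_0\}$ for $i=0$;
- $\{M_{i-1}<L\le M_i\}$ for $1\le i\le r$;
- $\{L>M_r\}$ for $i=r+1$.

The variance assumption and Cauchy–Schwarz give

$$\|\mathbb Ezw_0\|^2\le\frac{27}S\mathbb Ew_0^2\le216f_0.$$

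For $i\ge1$, let $p_i=\mathbb Ew_i\le1$. Since $(L-1)/(L+M)\ge3/8$ when $L>M\ge4$, we have $p_i\le3f_{i-1}$. We may ignore indices with $p_i=0$.

For $1\le i\le r$, the law with density $w_i/p_i$ has relative entropy at most $\ln(M_i/p_i)$. The Donsker–Varadhan inequality and the subgaussian assumption give

$$\|\mathbb Ezw_i\|^2\le2p_i^2\ln(M_i/p_i)\lesssim2^{i-1}f_{i-1}\ln(4S).$$

Finally, $\|\mathbb Ezw_{r+1}\|^2\le Hp_{r+1}^2\lesssim2^rf_r$.

By (2), the average of $2^if_i$ over $(U,Y)$ is at most $\mathsf C$. The triangle inequality in $L^2$ over the $r+2$ terms completes the proof. ∎

### Proof of the theorem

**The instances.** Let $n=\lceil H/32\rceil$, $w=\lfloor\sqrt H\rfloor$ and $K=\lfloor(S-2)/w\rfloor$. Then $wK\ge S/6$. A *live* state consists of a position in $\{1,\dots,w\}$ and a label in $\{1,\dots,K\}$. There are also two absorbing states, at positions $0$ and $w+1$. If $H=1$, these need not be represented, and we take $K=S$. The initial state is a uniformly random live state.

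A *site* is a live state in one of the first $n$ layers. An instance $\omega$ assigns $\omega_s\in\{0,1,\dots,A\}$ to each site. Playing $a$ at site $s$ moves the position by a sign $\xi$ with mean $\beta\mathbf 1\{a=\omega_s\}$, and redraws the label uniformly. After step $n$ the state is frozen. At steps $n,\dots,H$, the reward is the final position divided by $w+1$. Earlier rewards are zero. With $q=2+\ln S$, set

$$\beta=\frac1{200}\min\Big\{\sqrt{\frac{nSA}{T\mathsf I}},\ \frac1{\sqrt{nq}}\Big\}.$$

**Visit probabilities.** In the instance $\omega=0$, the probability $d^0(s)$ of visiting a site does not depend on the policy. By induction on the layer, $d^0(s)\le1/(wK)\le6/S$.

With probability at least $\frac12$, the walk starts at distance at least $(w+1)/4$ from both ends. By Kolmogorov's inequality, it then survives $n-1$ steps with probability at least $1-16(n-1)/(w+1)^2\ge\frac12$. Hence

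$$n/4\le\sum_sd^0(s)\le n.$$

For any policy, let $\Lambda$ be the likelihood ratio of a trajectory under $\omega$ against $0$. Under $0$, its $q$th moment is at most $\cosh^n(q\beta)\le e^{nq^2\beta^2/2}$. By Hölder's inequality, each site is visited under $\omega$ with probability at most

$$e^{nq\beta^2/2}(6/S)^{1-1/q}\le27/S.\tag{10}$$

By Pinsker's inequality, the two trajectory laws are also within $\sqrt n\beta$ in total variation.

**Information.** Let $\mathbb P_\omega$ be the law of everything the learner sees, including its own randomness. If $\omega_s=0$, let $\omega^{s,a}$ be $\omega$ with that entry changed to $a$.

Fix $\omega$ and an episode, and let $U$ be the learner's view before the channel output. For each site with $\omega_s=0$, let $z_{s,a}$ be the sign $\xi$ drawn at $(s,a)$ if that pair is visited, and $0$ otherwise.

Given $U$, the sum $\langle z,v\rangle$ is a martingale with fair signs. Its squared coefficients total at most $\|v\|^2$ on every path. Together with (10) and $\|z\|^2\le n$, this verifies the assumptions of Lemma 3.2.

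The likelihood ratio of the trajectory under $\omega^{s,a}$ against $\omega$ is $1+\beta z_{s,a}$. That of the output is therefore $1+\beta m_{s,a}$, where $m=\mathbb E_\omega[z\mid U,Y]$. We have $\mathbb E_\omega m=0$, and $-\ln(1+y)\le-y+y^2$ for $|y|\le\frac12$. The chain rule and Lemma 3.2 give

$$\sum_{s:\,\omega_s=0}\ \sum_aD(\mathbb P_\omega\|\mathbb P_{\omega^{s,a}})\le\beta^2T\mathsf I.\tag{11}$$

Now draw the $\omega_s$ independently, equal to $0$ with probability $\frac12$ and otherwise uniform on the actions. Define

$$\tau_s=\frac1A\sum_a\mathbb E\big[\mathrm{d_{TV}}(\mathbb P_\omega,\mathbb P_{\omega^{s,a}})\,\big|\,\omega_s=0\big].$$

Jensen's and Pinsker's inequalities with (11) give $\sum_s\tau_s^2\le\beta^2T\mathsf I/A$. By Cauchy–Schwarz,

$$\sum_sd^0(s)\tau_s\le\sqrt{\frac{6n\beta^2T\mathsf I}{SA}}\le\frac n{80}.$$

**Regret.** Let $N_\omega$ count the sites $s$ at which the trajectory plays $\omega_s$. Up to a constant that does not depend on the policy, the expected return is

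$$\frac{(H-n+1)\beta}{w+1}\,\mathbb E_\omega N_\omega.$$

Let $p_t(s,a)$ be the probability that $\pi_t$, run in the instance $0$, plays $a$ given that it visits $s$. This is a function of the learner's view. By the total variation bound, for a fixed $\pi_t$,

$$\mathbb E_\omega N_\omega\le\sum_{s:\,\omega_s\ne0}d^0(s)p_t(s,\omega_s)+n^{3/2}\beta.$$

Likewise, the policy that plays $\omega_s$ wherever it is nonzero has

$$\mathbb E_\omega N_\omega\ge\sum_{s:\,\omega_s\ne0}d^0(s)-n^{3/2}\beta.$$

Since $\sum_ap_t(s,a)=1$, we have $\mathbb E[p_t(s,\omega_s)\mid\omega_s\ne0]\le1/A+\tau_s$. On average over $\omega$, the difference between the two policies is therefore at least

$$\frac12\sum_sd^0(s)\Big(1-\frac1A-\tau_s\Big)-2n^{3/2}\beta\ \ge\ \frac n{16}-\frac n{160}-\frac n{100}\ \ge\ \frac n{32}.$$

Summing over episodes,

$$R_T^*\gtrsim TH^{3/2}\beta\gtrsim\min\Big\{H^2\sqrt{SAT/\mathsf I},\ HT/\sqrt q\Big\}.\qquad∎$$

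## Appendix C: Proof of Proposition 2.1

Suppose an event has probability $p_1$ under an admissible law, and $p_0$ under the corresponding independent law. Cauchy–Schwarz gives

$$J_M\ge\frac{(p_1-p_0)^2}{p_1+Mp_0}.\tag{12}$$

Throughout, $M\ge4$. For Gaussian links, we normalize $\sigma=1$ and write $\gamma=\mathtt{SNR}$.

**Part (a), upper bound.** For all $L\ge0$,

$$\frac{(L-1)^2}{L+M}\ln M\le2(L\ln L-L+1).$$

For $L\le1$, the right side is at least $(L-1)^2$. For $L\ge1$, concavity of the logarithm bounds the left side by $(L-1)\ln L$, which is at most the right side. Taking expectations and using the Gaussian capacity formula gives $J_M\ln M\le\ln(1+\gamma)$. Hence $\mathsf C\le\ln(1+\gamma)$, which suffices when $\gamma\le1/S$.

Given $(U,Y)$, the mean of $(L-1)^2/(L+M)$ under $\mathbb E_0$ is at most $2$. It is also at most $1/(M\sqrt{2\pi}\,p(Y\mid U))$, because $L$ has mean one and the Gaussian density is at most $1/\sqrt{2\pi}$. Splitting at $|Y|=a$,

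$$J_M\le\frac aM+2\sup\Pr(|Y|>a)\le\frac aM+\frac{8\gamma}{a^2}+4e^{-a^2/8}.$$

Take $a=(\gamma M)^{1/3}+\sqrt{8\ln M}$ and $M=(4S)^j$. Multiplying by $j$ and maximizing,

$$\mathsf C\lesssim(\gamma/S^2)^{1/3}+\sqrt{\ln(4S)}/S.$$

For $\gamma\ge1/S$, this is $\tilde O((\gamma/S^2)^{1/3})$. Recall also that $\mathsf C\le2H$.

**Part (a), lower bound.** Let $p\le1/8$, $k=\lceil pM\rceil$ and $b=\sqrt{2\ln(8M)}$. Let $X=0$ with probability $1-p$, and otherwise let $X$ be uniform on $\{2b,4b,\dots,2kb\}$. Then

$$\mathbb EX^2\le16(p^3M^2+p)\ln(8M).$$

The event $\{X\ne0,\ |Y-X|<b\}$ has $p/2\le p_1\le p$ and $p_0\le\frac pk\big(p+\frac1{8M}\big)$. Thus $p_0\le p/4$ and $Mp_0\le2p$. By (12), $J_M\ge p/48$ whenever the power is at most $\gamma$.

If $\gamma<(4S)^3$, take $M=4S$ and

$$p=\frac{\min\{1,\gamma,(\gamma/M^2)^{1/3}\}}{32\ln(8M)}.$$

This gives the claim, because $\ln(1+\gamma)\approx1\wedge\gamma$ in this range. Otherwise, take $p=1/8$ and $M=(4S)^j$ with $j=H\wedge\lfloor\ln\gamma/(3\ln(4S))\rfloor$. The power is at most $M^3\le\gamma$, so $\mathsf C\gtrsim j$.

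**Part (b).** It suffices to show $J_M\asymp1\wedge(\chi/M)$ and maximize over $j$.

For the upper bound, we check that $\mathbb E_0(L-1)^2\lesssim\chi$.

- For a single channel, $\mathbb E_0L^2\le\int\sup_xW(y\mid x)\,dy$. This equals $2^b$ for $b$ bits, and is at most $1+\sqrt\gamma$ under the peak constraint.
- Under the peak constraint with $\gamma\le1$, convexity of the $\chi^2$-divergence gives the better bound $e^{4\gamma}-1$.
- Under LDP, $L\in[e^{-\varepsilon},e^\varepsilon]$ has mean one, so its variance is at most $\chi$.

For the lower bound, send a uniform symbol from an alphabet of size $k$. For bits, take $k=2^b$. Under the peak constraint, take $k=2\vee\lfloor\sqrt\gamma\rfloor$ equally spaced points from $-\sqrt\gamma$ to $\sqrt\gamma$, with nearest-point decoding. Under LDP, use randomized response with $k=\lceil e^\varepsilon\rceil$.

In each case $k\asymp1+\chi$. The event of correct decoding has $p_0=1/k$ and $(p_1-p_0)^2\gtrsim1\wedge\chi$. Now apply (12). ∎
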